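\documentclass[authoryear]{elsarticle}

\usepackage{amsmath,amsthm,amssymb,xspace,url}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand \Mk{M$k$\xspace}
\newcommand \diag{\operatorname{diag}}
\newcommand \cT{\mathcal T}
\newcommand \cA{\mathcal A}
\newcommand \one{\mathbf 1}
\newcommand \Prob{\mathbb P}
\newcommand \Exp{\mathbb E}
\newcommand \me{\mathrm e}

\begin{document}

\begin{frontmatter}

\title{Traces of Deleted Taxa: Identifiability from Pruned Character Matrices under the M$k$ Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Morphological characters may be selected because they are parsimony-informative for one set of taxa, and then analyzed after some of those taxa have been deleted. Without the selection step, data on the remaining taxa would say nothing about the deleted ones. We ask whether the ascertainment bias records where they were.

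We answer this for the $k$-state \Mk model on binary trees with positive, finite edge lengths, without assuming that the number of deleted taxa is known. If one taxon is deleted and at least $8$ remain, then its point of attachment and its branch length are identifiable, for every $k\ge2$. If $k\ge4$ and $n\ge 6k-5$ taxa remain, then for generic edge lengths the set of edges from which taxa were deleted is identifiable, however many were deleted. If in addition no edge lost more than one taxon, then the whole original tree, with up to $2n-3$ unobserved leaves, is identifiable apart from the names of those leaves. For $k=2,3$ and an unrestricted number of deletions, the set of edges is not generically identifiable.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A morphological character matrix is not a random sample of characters. \citet{Lewis2001} accounted for this by conditioning the likelihood of the symmetric $k$-state Markov model, \Mk, on characters being variable \citep[see also][]{Felsenstein1992}. \citet{Nylander2004} conditioned instead on their being parsimony-informative. The second filter can destroy identifiability of the tree on four taxa \citep{Steel1993}, but \citet{AHR} proved that eight taxa suffice to identify both the tree and its numerical parameters.

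Whether a character is informative depends on which taxa are examined, and these need not be the taxa in the final matrix. Indeed, \citet{AHR} remark in passing that the constant characters found in some matrices are often left over from a study of a larger group. Such a \emph{pruned} matrix contains characters that are no longer informative. They can simply be discarded, after which the usual conditional likelihood is valid again.

We ask what is lost by discarding them. Can one tell, from the pruned matrix alone, where on the tree the deleted taxa were?

For unfiltered data the answer is no, since marginalizing over a leaf removes every trace of it. With filtering there is some hope. If a single retained taxon differs from all the others, then the character passed the filter only because of the states of deleted taxa. Many such characters for one taxon suggest that it lost a close relative. It is much less clear that a lineage deleted from deep inside the tree can be located, or that the effects of several deletions can be separated.

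\medskip

We show that one deleted taxon can always be located exactly, provided eight taxa remain. Our main result concerns many deletions. With at least four states, enough retained taxa, and generic edge lengths, the data determine exactly which edges lost lineages, no matter how many taxa were removed. If no edge lost more than one taxon, they determine the entire original tree. Almost two thirds of the leaves of that tree may be absent from the matrix. Moreover, no tree with a different number of deleted taxa can produce the same data. The need for four states is real: with two or three, we show that the edges that lost lineages are not identifiable in general.

The closest earlier work is that of \citet{AHR}, whose theorems we use to recover the tree on the retained taxa. Ascertainment in a separate discovery panel is familiar for SNP data, where it has been studied as a bias to be corrected \citep{Nielsen2003}. Unsampled `ghost' lineages are also known to leave traces when they exchange genes with sampled ones \citep{Szollosi2013,Tricou2022}, and such traces have been proposed as a means of detecting them \citep{deVienne}. In our setting there is no gene flow, and the only link to the missing taxa is the choice of characters. We know of no earlier identifiability result for taxa that enter only through a filter.

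Our results concern exact distributions under a known filter and a single \Mk process. We do not address how many characters are needed, which may be very many for deep lineages, or robustness to rate variation and to less mechanical selection of characters.

\section{Pruned-matrix models}\label{sec:model}

By a \emph{tree} we mean an unrooted binary phylogenetic tree with positive, finite edge lengths. Fix $k\ge2$, put $r=k-1$, and denote the states by $0,1,\dots,r$. Under the \Mk model the state at any point of the tree is uniformly distributed, and an edge of length $\ell$ has Markov matrix
$$M(\ell)=\theta I+\frac{1-\theta}{k}J,\qquad \theta=\me^{-\ell},$$
where $J$ is the matrix of ones. We write $\sigma_z$ for the state at a point $z$. A pattern is \emph{informative} if at least two states each occur in it at least twice.

The \emph{original tree} $\cT$ has leaf set $X\sqcup G$. The $n$ taxa in $X$ are \emph{retained}, and those in $G$ are \emph{pruned}. The \emph{retained tree} $T$ is the tree induced on $X$, with its induced edge lengths. Thus $\cT$ is obtained from $T$ by attaching rooted subtrees of pruned taxa at distinct interior points of edges. We call these \emph{attachment points}, and call an edge of $T$ \emph{marked} if it contains one.

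Characters evolve on $\cT$, are kept if they are informative on $X\sqcup G$, and are then restricted to $X$. The observable distribution is therefore
$$q_\cT(x)=\Prob(\text{the pattern on $X$ is $x$}\mid\text{the pattern on $X\sqcup G$ is informative}).$$
The names of pruned taxa plainly cannot be recovered, so we write $\cT\cong\cT'$ if there is a length-preserving isomorphism that fixes $X$. Whenever we compare $\cT$ with another original tree $\cT'$, the latter has the same retained taxa but is otherwise arbitrary. In particular, it may have any number of pruned taxa. A statement holds for \emph{generic} edge lengths on a given topology if it holds off the zero set of a non-zero polynomial in the edge parameters $\theta$.

Let $P(x)$ be the probability of $x$ under the unfiltered model on $T$, and define the \emph{deficit}
$$d(x)=\Prob(\text{the pattern on $X$ is $x$, and that on $X\sqcup G$ is not informative}).$$
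We use the following result of \citet[Theorems 4 and 6]{AHR}: for $n\ge8$, the \Mk distribution conditioned on informative patterns determines the tree and its edge lengths.

\begin{lem}\label{lem:deficit}
Suppose $n\ge8$. Then $q_\cT=q_{\cT'}$ if, and only if, $\cT$ and $\cT'$ have the same retained tree and the same deficits.
\end{lem}

\begin{proof}
We have $q_\cT=(P-d)/C$ for a normalizing constant $C$, and $d(x)=0$ if $x$ is informative. Conditioning $q_\cT$ on informative patterns therefore determines $T$, and so $P$. Any informative $x$ then gives $C=P(x)/q_\cT(x)$, and $d$ follows. The converse is immediate.
\end{proof}

\section{Results}\label{sec:results}

We begin with a single deletion, for which there are no exceptional parameters.

\begin{thm}\label{thm:one}
Suppose $k\ge2$, $n\ge8$, and $\cT$ has exactly one pruned taxon. If $q_{\cT'}=q_\cT$, then $\cT'\cong\cT$.
\end{thm}

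The proof is in \ref{app:one}. The choice of filter matters here. If characters were only required to be variable, then the deficit would be supported on constant patterns and would amount to a single number. That cannot determine both a position and a branch length.

Our main result allows any number of deletions.

\begin{thm}\label{thm:many}
Suppose $k\ge4$ and $n\ge6k-5$. Fix any topology for $\cT$, with any number of pruned taxa. For generic edge lengths on $\cT$, every $\cT'$ with $q_{\cT'}=q_\cT$ has the following properties.
\begin{enumerate}
\item[(a)] $\cT'$ has the same retained tree and the same marked edges as $\cT$.
\item[(b)] If at most one pruned taxon of $\cT$ is attached to each edge of $T$, then $\cT'\cong\cT$.
\end{enumerate}
\end{thm}

For example, four-state characters on $19$ retained taxa can determine a tree on $54$ taxa, with all $105$ of its edge lengths. Neither genericity nor the hypothesis in (b) is imposed on $\cT'$. The genericity required of $\cT$ consists of the rank conditions (G1) and (G2) of \ref{app:key}.

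The proof uses only the deficits of patterns in which every non-zero state occurs exactly once. Such a character is rejected precisely when all pruned taxa are in state $0$. These deficits determine the joint probability of that event and \emph{any} assignment of states to the vertices of $T$, up to one unknown number $t>0$. This is enough for (a). For (b) we prove two inequalities, one giving $t\le1$ and the other $t\ge1$, and examine the case of equality. The argument is in \ref{app:many}, with its key lemma deferred to \ref{app:key}.

Some limit on the number of pruned taxa is unavoidable in (b). Each one adds two edge lengths, while the number of deficits depends only on $n$ and $k$. No such count obstructs (a), but with fewer than four states it fails nonetheless.

\begin{thm}\label{thm:fail}
Suppose $k\in\{2,3\}$. Let $T$ be any tree on $n\ge8$ taxa, and $e_0$ an internal edge of $T$. There is a topology for $\cT$ in which $e_0$ is marked, and a non-empty open subset of the edge lengths inducing $T$, with the following property. For each such $\cT$ there is a $\cT'$, with the same number of pruned taxa, such that $q_{\cT'}=q_\cT$ and $e_0$ is not marked in $\cT'$.
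\end{thm}

The topology constructed in \ref{app:fail} does not depend on the edge lengths of $T$. No non-zero polynomial can therefore vanish on all of these examples, and four is the least number of states for which Theorem \ref{thm:many}(a) holds.

For $k=2$ there are only $n+1$ distinct deficits, so (b) also fails once more than $(n+1)/2$ taxa are pruned. We do not know whether (b) holds for $k=3$. Nor do we claim that the bound $6k-5$ is optimal, or that Theorem \ref{thm:many} applies under a molecular clock.

\appendix

\section{Partial likelihoods and edge matrices}\label{app:prelim}

Write $1_s$ for the indicator function of state $s$.

\begin{lem}\label{lem:lik}
Consider a rooted tree with positive edge lengths, and a leaf $i$. As functions of the root state, let $L^0$ be the probability that all leaves are in state $0$, and $L^i$ the probability that $i$ is in state $1$ and all other leaves are in state $0$. Then, up to positive factors,
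$$L^0=1+\alpha_0 1_0,\qquad L^i=1+\alpha 1_0+\beta 1_1,$$
with $\alpha\ge0$, $\beta>0$ and $\alpha+\beta\le\alpha_0$. The last inequality is strict if there are at least two leaves.
\end{lem}

\begin{proof}
For a single edge, $\alpha=0$ and $\beta=\alpha_0>0$. Joining another subtree at the root multiplies both functions by some $1+c1_0$ with $c>0$. This multiplies $\alpha_0-\alpha$ by $1+c$ and leaves $\beta$ unchanged. Adding an edge above the root rescales $\alpha$ and $\beta$ by a positive factor, and applies the increasing map $u\mapsto\theta u/(1+(1-\theta)u/k)$ to both $\alpha+\beta$ and $\alpha_0$. The claim follows by induction.
\end{proof}

Let $c$ be an attachment point. Given $\sigma_c=s$, the probability that all pruned taxa attached at $c$ are in state $0$ has the form $\kappa_c$ for $s=0$, and $\kappa_cy_c$ for $s\ne0$. By Lemma \ref{lem:lik}, $0<y_c<1$. By symmetry among the states, $\kappa_c(1+ry_c)$ is the probability that these taxa all agree. Hence
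\begin{equation}\label{eq:kappa}
\kappa_c\le\frac1{1+ry_c},\quad\text{with equality exactly when one taxon is attached at $c$.}
\end{equation}
In that case $y_c=(1-\theta)/(1+r\theta)$ determines the length of its branch.

Put $D(y)=\diag(1,y,\dots,y)$. Suppose the attachment points $c_1,\dots,c_m$ cut a directed edge $e$ of $T$, of length $\ell_e$, into pieces of lengths $\ell_0,\dots,\ell_m$. Define
$$N_e=M(\ell_0)D(y_{c_1})M(\ell_1)\cdots D(y_{c_m})M(\ell_m),\qquad Y_e=y_{c_1}\cdots y_{c_m}.$$
Reversing $e$ transposes $N_e$. Let $\kappa$ be the product of all the $\kappa_c$. For an assignment $\sigma$ of states to all vertices of $T$, the probability that $\sigma$ occurs and all pruned taxa are in state $0$ is
\begin{equation}\label{eq:W}
W(\sigma)=\frac\kappa k\prod_{e=uv}N_e(\sigma_u,\sigma_v).
\end{equation}
For $S\subseteq X$ with $|S|\le r$, let $x_S$ be a pattern with distinct non-zero states on $S$ and $0$ elsewhere. Put $d(S)=d(x_S)$ and
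$$p(S)=\Prob(x_S,\text{ and all pruned taxa are in state }0).$$
Neither depends on the choice of states. If $n\ge r+2$, then
\begin{equation}\label{eq:top}
d(S)=p(S)\quad\text{for }|S|=r,
\end{equation}
since a pruned taxon in a non-zero state would make the full pattern informative.

We write $\Prob_0$ and $\Exp_0$ for probability and expectation given that \emph{all} leaves of $\cT$ are in state $0$. Under $\Prob_0$ the states at the internal vertices of $T$ form a Markov process. Its transition matrices are the $N_e$, multiplied on both sides by positive diagonal matrices. If the pendant edge $e$ runs from $v_i$ to $i\in X$, put $\xi_i^b(s)=N_e(s,b)/N_e(s,0)$. Then
\begin{equation}\label{eq:W0}
W(\sigma)=p(\emptyset)\,\Prob_0(\sigma\text{ at the internal vertices})\prod_{i\in X}\xi_i^{\sigma_i}(\sigma_{v_i}).
\end{equation}

For the rest of this appendix let $k\ge3$. Call a $k\times k$ matrix \emph{invariant} if it commutes with permutations of the non-zero states, as all the matrices above do. An invariant $N$ acts on functions that are constant on the non-zero states by a $2\times2$ matrix $\bar N$, whose indices we denote by $0$ and $*$. It also has the eigenvalue $\omega(N)=N(1,1)-N(1,2)$. Both $\bar N$ and $\omega(N)$ are multiplicative, and together they determine $N$. Checking each factor of $N_e$ gives
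\begin{equation}\label{eq:norm}
\det\bar N_e=\omega(N_e)=\me^{-\ell_e}Y_e .
\end{equation}
With $\bar M=\overline{M(\ell_e)}$, define
$$U_e=\bar M(0,0)-\bar N_e(0,0),\qquad V_e=Y_e^{-1}\bar N_e(*,*)-\bar M(*,*).$$

\begin{lem}\label{lem:UV}
If $e$ is not marked, then $U_e=V_e=0$. If $e$ is marked, then $U_e,V_e>0$ and
$$Y_e\le U_e/V_e\le\max_{c\in e}y_c .$$
If $e$ has just one attachment point $c$, at distance $s$ from its start, and $y=y_c$, then
\begin{gather}
U_e=m(s)(1-y),\qquad V_e=m(s)(y^{-1}-1),\label{eq:single}\\
\bar M(0,*)-\bar N_e(0,*)=rk^{-2}(1-y)(1-\me^{-s})(r+\me^{s-\ell_e}),\label{eq:position}
\end{gather}
where $m(s)=rk^{-2}(1-\me^{-s})(1-\me^{s-\ell_e})$.
\end{lem}

\begin{proof}
Run the two-state chain with transition matrices $\overline{M(\cdot)}$ along $e$. Let $\chi_c$ be its state at $c$, and $\chi$ its final state. Put $h_c=-\log y_c>0$. Then
\begin{align*}
U_e&=\Exp\Big[\big(1-\me^{-\sum_c h_c1(\chi_c=*)}\big)1(\chi=0)\;\Big|\;\text{start at }0\Big],\\
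V_e&=\Exp\Big[\big(\me^{\sum_c h_c1(\chi_c=0)}-1\big)1(\chi=*)\;\Big|\;\text{start at }*\Big].
\end{align*}
If $c$ is at distance $s$ from the start, the excursions $0\to*\to0$ and $*\to0\to*$ through $c$ have the same probability $m_c=m(s)>0$. This gives \eqref{eq:single} and the positivity claim. Equation \eqref{eq:position} follows in the same way from the probability of $0\to*\to*$.

Let $H=\sum h_c$ and $\bar m=\sum h_cm_c/H$. On $[0,H]$ the concave function $1-\me^{-u}$ lies above its chord, and the convex function $\me^u-1$ lies below its chord. Thus
$$U_e\ge\bar m(1-Y_e),\qquad V_e\le\bar m(Y_e^{-1}-1),$$
which gives the lower bound. The first function is also subadditive and the second superadditive, so
$$U_e\le\sum m_c(1-y_c),\qquad V_e\ge\sum m_c(y_c^{-1}-1),$$
which gives the upper bound.
\end{proof}

\section{Identifiability of one pruned taxon}\label{app:one}

Fix distinct $i,j\in X$. Let $c=2$ if $k\ge3$, and $c=1$ if $k=2$. Let $x^0$ be the all-zero pattern on $X$. Obtain $x^i$ from it by putting state $1$ at $i$, $x^j$ by putting state $c$ at $j$, and $x^{ij}$ by doing both. For a point $z$ on the path from $i$ to $j$ in $T$, define, under the unfiltered model,
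\begin{gather*}
\phi_i(z)=k\Prob(\sigma_z=1\mid x^i)-1,\qquad \phi_j(z)=k\Prob(\sigma_z=c\mid x^j)-1,\\
\psi(z)=1-k\Prob(\sigma_z=1\mid x^0).
\end{gather*}
For $k\ge3$ define also
$$\Delta(z)=k\Prob(\sigma_z\in\{1,2\}\mid x^{ij})-2-\phi_i(z)-\phi_j(z).$$

\begin{lem}\label{lem:mono}
Suppose $n\ge3$. As $z$ moves from $i$ to $j$ through the interior of the path:
\begin{enumerate}
\item[(i)] $\psi>0$, and $\phi_i/\psi$ is strictly decreasing.
\item[(ii)] If $k=2$, then $\phi_i$ and $\phi_j$ do not vanish together, and $\phi_j/\phi_i$ is strictly decreasing on any interval where $\phi_i>0$.
\item[(iii)] If $k\ge3$, then $\Delta>0$, and $\Delta/\phi_i$ is strictly increasing on any interval where $\phi_i>0$.
\end{enumerate}
\end{lem}

\begin{proof}
The functions are continuous, so we may work within one edge, using one-sided limits at internal vertices. Let $L^0,L^i$ be the partial likelihoods at $z$ of $x^0,x^i$ on the side containing $i$. Let $R^0,R^j$ be those of $x^0,x^j$ on the other side. Scale all four to have mean $1$ over the states. With a dot for the derivative along the path, $\dot L=1-L$ and $\dot R=R-1$.

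By Lemma \ref{lem:lik}, on the non-zero states we can write
$$L^0=\lambda_0,\quad L^i=\lambda+\beta1_1,\quad R^0=\rho_0,\quad R^j=\rho+\gamma1_c,$$
with $0<\lambda_0,\rho_0<1$ and $\beta,\gamma>0$. That lemma also gives
$$L^i(0)\ge\lambda\ge\lambda_0,\qquad R^j(0)\ge\rho\ge\rho_0,$$
and, since $n\ge3$, at least one of $\lambda>\lambda_0$ and $\rho>\rho_0$ holds. Put $a=\lambda+\beta$, $b=\rho+\gamma$ and $\delta=\lambda-\lambda_0$. The scaling gives $L^0(0)=k-r\lambda_0$ and $L^i(0)=k-r\lambda-\beta$.

Let $Z_0,Z_i,Z_j,Z_{ij}$ be the means of $L^0R^0$, $L^iR^0$, $L^0R^j$, $L^iR^j$. They are constant along the edge, and
$$Z_0=\rho_0+(1-\rho_0)L^0(0),\qquad Z_i=\rho_0+(1-\rho_0)L^i(0).$$
We have
\begin{align*}
\phi_i&=\frac{a\rho_0}{Z_i}-1,&\phi_j&=\frac{\lambda_0b}{Z_j}-1,&\psi&=1-\frac{\lambda_0\rho_0}{Z_0},\\
\dot\phi_i&=\frac{\rho_0-a}{Z_i},&\dot\phi_j&=\frac{b-\lambda_0}{Z_j},&\dot\psi&=\frac{\lambda_0-\rho_0}{Z_0}.
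\end{align*}

(i) Since $Z_0>\rho_0$, we have $\psi>0$. Substitution gives
$$Z_0Z_i(\phi_i\dot\psi-\dot\phi_i\psi)=(1-\rho_0)\big[\delta(k-(r-1)\rho_0)+\beta(L^0(0)+\lambda_0)\big]>0.$$

(ii) For $k=2$, substitution gives
$$Z_iZ_j(\dot\phi_i\phi_j-\phi_i\dot\phi_j)=2\big[(1-\lambda_0)(1-\rho_0)-(1-a)(1-b)\big].$$
As $a>\lambda$ and $2-a=L^i(0)\ge\lambda$, we have $|1-a|\le1-\lambda$. Likewise $|1-b|\le1-\rho$. The right side is therefore positive, and both claims follow.

(iii) Here $\Delta=ag_1+bg_2$, where
$$g_1=\frac\rho{Z_{ij}}-\frac{\rho_0}{Z_i},\qquad g_2=\frac\lambda{Z_{ij}}-\frac{\lambda_0}{Z_j}.$$
The function $R^j$ is $\rho+\gamma1_2$ plus a non-negative multiple of $1_0$. The function $L^0-L^i$ has mean zero, is positive at state $0$, and equals $-\delta$ at state $2$. Hence
$$Z_j\ge\rho+\lambda_0\gamma/k,\qquad Z_j-Z_{ij}\ge-\delta\gamma/k,$$
and so
$$Z_jZ_{ij}\,g_2=\delta Z_j+\lambda_0(Z_j-Z_{ij})\ge\delta\rho .$$
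Symmetrically $Z_iZ_{ij}\,g_1\ge(\rho-\rho_0)\lambda$. Thus $g_1,g_2\ge0$ and $\Delta>0$.

Write $\mathcal Df=\dot f+f/\rho_0$. Using $\rho\ge\rho_0$ and $b\le k$, we find
\begin{align*}
\mathcal D\phi_i&=\frac{\rho_0}{Z_i}-\frac1{\rho_0}<0,\\
\mathcal D(ag_1)&=g_1+\frac{a}{Z_{ij}}\Big(\frac\rho{\rho_0}-1\Big)\ge0,\\
\mathcal D(bg_2)&\ge\frac{b(Z_j-Z_{ij})}{Z_jZ_{ij}}+\frac{\gamma g_2}\rho\ge\frac{\delta\gamma(1-b/k)}{Z_jZ_{ij}}\ge0 .
\end{align*}
Where $\phi_i>0$, it follows that $\dot\Delta\phi_i-\Delta\dot\phi_i=\phi_i\,\mathcal D\Delta-\Delta\,\mathcal D\phi_i>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
The pattern $x^i$ can be observed exactly when $|G|\ge1$, and $x^0$ exactly when $|G|\ge2$. So $\cT'$ also has one pruned taxon. By Lemma \ref{lem:deficit} the two trees have the same $T$ and the same deficits. Let their pruned taxa be attached at $z$ and $z'$, by branches with parameters $\theta$ and $\theta'$. Choose $i,j$ so that the path from $i$ to $j$ meets $z$ and then $z'$.

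A character with pattern $x^i$ is kept exactly when the pruned taxon is in state $1$, so $1-d(x^i)/P(x^i)=(1+\theta\phi_i(z))/k$. The same applies to $x^j$. For $k\ge3$, the pattern $x^{ij}$ is kept exactly when the pruned taxon is in state $1$ or $2$. Therefore
\begin{equation}\label{eq:ray}
\theta f(z)=\theta'f(z')\quad\text{for $f=\phi_i,\phi_j$ and, if $k\ge3$, for $f=\Delta$.}
\end{equation}

Suppose $z\ne z'$. Exchanging the two trees and reversing the path if necessary, assume $\theta\psi(z)\le\theta'\psi(z')$. Let $u=\theta\phi_i(z)=\theta'\phi_i(z')$. By Lemma \ref{lem:mono}(i),
$$\frac u{\theta\psi(z)}>\frac u{\theta'\psi(z')},$$
which forces $u>0$. By (i) again, $\phi_i>0$ on all of $[z,z']$. Now \eqref{eq:ray} contradicts the strict monotonicity in (ii) or (iii). Thus $z=z'$. Since the functions in \eqref{eq:ray} do not all vanish at $z$, also $\theta=\theta'$.
\end{proof}

\section{Identifiability of many pruned taxa}\label{app:many}

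From now on, primes denote quantities belonging to $\cT'$. Let $|\sigma|$ be the number of leaves of $T$ to which $\sigma$ assigns a non-zero state. The following lemma is proved in \ref{app:key}.

\begin{lem}\label{lem:key}
Suppose $k\ge4$, $n\ge6k-5$, and $\cT$ has generic edge lengths. If $\cT'$ has the same retained tree, and $p'(S)=p(S)$ whenever $|S|=r$, then there is a $t>0$ such that $W'(\sigma)=t^{|\sigma|-r}W(\sigma)$ for all $\sigma$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:many}]
By Lemma \ref{lem:deficit} and \eqref{eq:top}, Lemma \ref{lem:key} applies.

Fix an edge $e=uv$, and apply \eqref{eq:W} to assignments that are zero away from $u$ and $v$. We find that the cross-ratios
$$\frac{N_e(s,s')N_e(0,0)}{N_e(s,0)N_e(0,s')}$$
are the same for $N_e'$ as for $N_e$. As both matrices are positive and invariant,
$$N'_e=b_e\,D(a_{e,u})\,N_e\,D(a_{e,v})$$
for some positive numbers $b_e,a_{e,u},a_{e,v}$. By \eqref{eq:norm}, $b_e^2=b_e$, so $b_e=1$ and
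\begin{equation}\label{eq:Y}
Y'_e=a_{e,u}a_{e,v}Y_e .
\end{equation}
It follows that $U'_e=U_e$ and $V'_e=V_e$. Lemma \ref{lem:UV} now gives (a).

Next apply \eqref{eq:W} to the zero assignment, and to assignments with one non-zero state. This gives
\begin{equation}\label{eq:balance}
\kappa'=t^{-r}\kappa,\qquad \prod_{e\ni v}a_{e,v}=\begin{cases}1&\text{if $v$ is internal,}\\ t&\text{if $v$ is a leaf.}\end{cases}
\end{equation}
Multiplying \eqref{eq:Y} over all edges, we obtain $\prod_eY'_e=t^n\prod_eY_e$.

Assume the hypothesis of (b), and let $e$ be marked. It carries a single pruned taxon of $\cT$, with parameters $y_e=Y_e$ and $\kappa_e=1/(1+ry_e)$, and $U_e/V_e=y_e$ by \eqref{eq:single}. Applying Lemma \ref{lem:UV} to $\cT'$ gives
$$Y'_e\le y_e\le y'_{c(e)}$$
for some attachment point $c(e)$ of $\cT'$ on $e$. The left inequality, multiplied over marked edges, shows that $t\le1$. The right inequality and \eqref{eq:kappa} give
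\begin{equation}\label{eq:chain}
\prod_{c\in e}\kappa'_c\le\kappa'_{c(e)}\le\frac1{1+ry'_{c(e)}}\le\frac1{1+ry_e}=\kappa_e .
\end{equation}
Multiplying over marked edges shows that $\kappa'\le\kappa$, so $t\ge1$.

Hence $t=1$, and equality holds throughout \eqref{eq:chain} for every marked edge. Since every $\kappa'_c<1$, the point $c(e)$ is the only attachment point of $\cT'$ on $e$. By \eqref{eq:kappa} it carries one taxon. Its branch length is the same as in $\cT$, because $y'_{c(e)}=y_e$.

It remains to compare positions. Now $a_{e,u}a_{e,v}=1$ on every edge by \eqref{eq:Y}, and $\prod_{e\ni v}a_{e,v}=1$ at every vertex by \eqref{eq:balance}. Working inward from the leaves, all $a_{e,v}=1$. Thus $N'_e=N_e$. The right side of \eqref{eq:position} is strictly increasing in $s$, so the attachment points coincide.
\end{proof}

\section{Recovering the conditioned process}\label{app:key}

We now prove Lemma \ref{lem:key}, so $r\ge3$ throughout. Using the low rank of flattenings \citep{AR2008} to recover missing pattern probabilities is an idea of \citet{AHR}. Comparing two hidden processes through conjugate operators goes back at least to \citet{Chang1996}; see also \citet{Hsu2012}. The difficulty here is that we know only the probabilities $p(S)$ with $|S|=r$, from which no marginal distribution can be formed.

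\subsection*{A three-dimensional algebra}

Let $\cA=\mathbb R^3$, with product
$$(x,w,\beta)(x',w',\beta')=(xx',\,ww',\,w\beta'+w'\beta)$$
and unit $\one=(1,1,0)$. Thus $\cA\cong\mathbb R\times\mathbb R[\epsilon]/(\epsilon^2)$. We say that $(x,w,\beta)$ \emph{represents} any function on states of the form
$$x1_0+w(1-1_0)+\sum_{b\ne0}\beta_b1_b,\qquad\text{with }\sum_b\beta_b=\beta.$$
If the sums for two such functions involve disjoint sets of states, their product is represented by the product in $\cA$.

An invariant Markov matrix $Q$ acts on representing triples by
\begin{equation}\label{eq:action}
(x,w,\beta)\mapsto\big(x+\mu(w-x+\beta/r),\ x+\nu(w-x)+\delta\beta/r,\ \omega\beta\big),
\end{equation}
where $\mu=1-Q(0,0)$, $\nu=1-Q(1,0)$, $\omega=\omega(Q)$ and $\delta=\nu-\omega$. For arbitrary real $\mu,\nu,\omega$, the maps \eqref{eq:action} are the linear maps that fix $\one$ and act separately on $(x,w+\beta/r)$ and on $\beta$. The invertible ones thus form a group. It contains the map $Q_{uv}$ given by the $\Prob_0$-transition matrix from an internal vertex $u$ to another, $v$.

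Expectation at $u$ is given by the linear form
$$E_u(x,w,\beta)=(1-\pi_u)x+\pi_u(w+\beta/r),\qquad\pi_u=\Prob_0(\sigma_u\ne0).$$
As $0<\pi_u<1$, the bilinear form $E_u(fg)$ on $\cA$ is non-degenerate.

Let $\xi_i\in\cA$ represent $\xi_i^b$, using only the indicator $1_b$ in the sum; it does not depend on $b\ne0$. For an internal vertex $u$ and $|S|\le r$, define $F_S^u\in\cA$ recursively as a product over the three branches at $u$. A branch disjoint from $S$ contributes $\one$. A branch that is a single leaf $i\in S$ contributes $\xi_i$. Any other branch, with first vertex $v$ and meeting $S$ in $S_1$, contributes $Q_{uv}F^v_{S_1}$. For distinct non-zero states $b_i$, the triple $F_S^u$ represents $\Exp_0[\prod_{i\in S}\xi_i^{b_i}(\sigma_{v_i})\mid\sigma_u]$. By \eqref{eq:W0},
\begin{equation}\label{eq:pS}
p(S)=p(\emptyset)E_u(F_S^u).
\end{equation}

Call a triple \emph{admissible} if $0<x<w$ and $\beta>0$. An admissible triple is invertible, and its powers span $\cA$. Each $F^u_{\{i\}}$ is admissible, since it represents $L^i/L^0$ in Lemma \ref{lem:lik}, applied to the branch of $\cT$ at $u$ that contains $i$.

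If $\Phi$ has the form \eqref{eq:action}, $f=(0,1,ra)$ and $g=(0,w,rb)$, then the three coordinates of $\Phi(fg)-(\Phi f)(\Phi g)$ are
\begin{equation}\label{eq:cov}
\begin{gathered}
\mu\big[(1+a)(1-\mu)w+(1-\mu(1+a))b\big],\\
(1-\nu)(\nu+\delta a)w+\delta(1-\nu-\delta a)b,\\
r\omega\big[a(1-\nu)w+(1-\nu-2\delta a)b\big].
\end{gathered}
\end{equation}
This difference is bilinear in $f,g$, and is unchanged by adding multiples of $\one$ to them.

\begin{lem}\label{lem:rigid}
Let $\Phi$ be an invertible map of the form \eqref{eq:action}. If $f$, $g$, $\Phi f$, $\Phi g$ are admissible and $\Phi(fg)=(\Phi f)(\Phi g)$, then $\Phi$ is the identity.
\end{lem}

\begin{proof}
Subtracting multiples of $\one$ and rescaling by positive numbers, we may take $f=(0,1,ra)$ and $g=(0,1,rb)$ with $a,b>0$. The inequality $x<w$ survives these changes, so
$$\mu(1+a)<\nu+\delta a,\qquad\mu(1+b)<\nu+\delta b.$$
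The first line of \eqref{eq:cov} vanishes, so either $\mu=0$ or $\mu(1+a)=(1+a+b)/(1+b)>1$. In both cases $\mu\ge0$, and hence $2\nu+\delta(a+b)>0$. The third line gives $1-\nu=2\delta ab/(a+b)$. Substituting this in the second gives $\delta\,(2\nu+\delta(a+b))=0$. Thus $\delta=0$ and $\nu=\omega=1$. Now $\mu(1+a)<1$, so $\mu=0$.
\end{proof}

\subsection*{The genericity conditions}

\begin{lem}\label{lem:path}
If $k\ge4$ and $n\ge6k-5$, then $T$ has edges $e_1,e_2,e_3$, in this order along a path, whose removal divides $X$ into consecutive parts $A,C_1,C_2,B$ with $|A|,|B|\ge k$, $|C_1|\ge3$ and $|C_2|\ge1$.
\end{lem}

\begin{proof}
Call an edge heavy if it has at least $k$ leaves on each side. The heavy edges form a subtree. If there are none, direct each edge toward its larger side and take a sink as this subtree. If the subtree has $h$ edges, then $h+3$ branches hang from it, each with at most $k-1$ leaves. So $h\ge4$.

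If three heavy edges meet at a vertex, take a path $e_1,e_2,e_3$ of heavy edges with that vertex between $e_1$ and $e_2$. Then $|C_1|\ge k$. Otherwise the heavy edges form a path. Let $e_1,e_3$ be its end edges, and $e_2$ any other of its edges. Then $|A|,|B|\le2k-2$, so $|C_1|+|C_2|\ge7$, and we may orient the path so that $|C_1|\ge3$.
\end{proof}

Fix such edges and put $C=C_1\cup C_2$. Let $v$ be the end of $e_1$ away from $A$, and write $F_S=F^v_S$. If $i\in C$ branches off the path at $u$, define an invertible operator on $\cA$ by
$$K_if=Q_{vu}\big(F^u_{\{i\}}\cdot Q_{vu}^{-1}f\big),$$
where $Q_{vv}=I$. Then
\begin{equation}\label{eq:K}
F_{S\cup\{i\}}=K_iF_S\quad\text{for }S\subseteq B,\ |S|\le r-1.
\end{equation}
We require the following of $\cT$.
\begin{enumerate}
\item[(G1)] For each $1\le j\le r-1$, the $F_S$ with $S\subseteq A$ and $|S|=j$ span $\cA$, and so do those with $S\subseteq B$ and $|S|=j$.
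\item[(G2)] If $z\in\cA$ and a linear map $\Gamma$ satisfy $K_iz=\Gamma K_i\one$ for all $i\in C$, then $(z,\Gamma)$ is a scalar multiple of $(\one,I)$.
\end{enumerate}

\begin{lem}\label{lem:generic}
Conditions (G1) and (G2) hold for generic edge lengths on $\cT$.
\end{lem}

\begin{proof}
Each condition says that certain matrices have the largest possible rank. For (G2) this is rank $11$ for a system in $12$ unknowns, since $(\one,I)$ is always a solution. The entries are rational functions of the edge parameters, so it suffices to check each condition at one point where these functions are defined.

Set $\theta=0$ on the edges joining pruned subtrees to $T$, so that all $y_c=1$. Give the pendant edges of $T$ distinct positive lengths. Then $\xi_i=(s_i,1,s_i^{-1}-1)$ with distinct $s_i\in(0,1)$. Any three of these are linearly independent, by a Vandermonde determinant.

For (G1), give all internal edges of $T$ length zero. Then $F_S=\prod_{i\in S}\xi_i$. Fix $j-1$ elements of $S$, and let the last one range over three other leaves. This gives a basis, and uses only $j+2\le k$ leaves.

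For (G2), give $e_2$ a small length $\ell>0$, and the other internal edges length zero. For $i\in C_1$ the equation reads $\xi_iz=\Gamma\xi_i$. As $|C_1|\ge3$, the map $\Gamma$ is multiplication by $z$. Let $Q$ be the transition map across $e_2$, and put $g=Q^{-1}z$. For $i\in C_2$ the equation becomes $Q(\xi_ig)=(Q\xi_i)(Qg)$.

As before, replace $\xi_i$ by $(0,1,ra)$, and subtract a multiple of $\one$ from $g$ to get $(0,w,rb)$. As $\ell\to0$ we have $Q=I+O(\ell)$, while $\mu>0$ and $1-\nu$ is of exact order $\ell$. Divide the first line of \eqref{eq:cov} by $\mu$. The first two lines are then linear forms in $(w,b)$ with determinant $-(1-\nu)+O(\ell^2)$, which is non-zero for small $\ell$. Hence $w=b=0$, and $z$ is a multiple of $\one$.
\end{proof}

\subsection*{Comparison of two trees}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Assume (G1) and (G2). For $H\subseteq A$ define the linear form $L_H(f)=p(\emptyset)E_v(F_Hf)$. By \eqref{eq:pS},
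$$p(H\cup S)=L_H(F_S)\quad\text{for }S\subseteq X\smallsetminus A,\ |H|+|S|\le r.$$

\smallskip\noindent
\emph{Step 1: One change of basis.}
Fix $1\le j\le r-1$, and consider the matrix of these probabilities with $|H|=r-j$ and $|S|=j$. It is the same for both trees. It has rank $3$, by (G1) and the non-degeneracy of $E_v(fg)$. Its two factorizations therefore differ by an invertible map $\Theta_j$:
$$F'_S=\Theta_jF_S\quad(|S|=j),\qquad L'_H=L_H\Theta_j^{-1}\quad(|H|=r-j).$$
By \eqref{eq:K} and (G1), for $i\in C$,
$$K'_i\Theta_j=\Theta_{j+1}K_i\quad(1\le j\le r-2),\qquad K'_i\one=\Theta_1K_i\one .$$
Because $r\ge3$, the first equation is available for $j=1$. Combining the two gives
$$K_i(\Theta_1^{-1}\one)=\Theta_2^{-1}\Theta_1K_i\one .$$
By (G2) there is a $t\ne0$ with $\Theta_1\one=t\one$ and $\Theta_2=t\Theta_1$. Put $\Theta=\Theta_1/t$. Then
$$\Theta\one=\one,\qquad K'_i=t\,\Theta K_i\Theta^{-1},\qquad\Theta_j=t^j\Theta,$$
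the last by induction on $j$.

For $S\subseteq B$ with $|S|=r-1$, the equality $p'(S\cup\{i\})=p(S\cup\{i\})$ reads $t^rL'_\emptyset\Theta K_iF_S=L_\emptyset K_iF_S$. By (G1), $L'_\emptyset\Theta=t^{-r}L_\emptyset$. Evaluating at $\one$, we obtain
\begin{equation}\label{eq:scale}
p'(\emptyset)=t^{-r}p(\emptyset),\qquad E'_v\Theta=E_v .
\end{equation}
Also $E'_v(F'_{\{i\}})=tE_v(F_{\{i\}})$, and both expectations are positive, so $t>0$.

\smallskip\noindent
\emph{Step 2: The change of basis is trivial.}
Choose $i\in C$ branching off at $v$ itself. Then $K_i$ and $K_i'$ are multiplication by $F_{\{i\}}$ and $F'_{\{i\}}$. So $\Theta$ sends each power of $tF_{\{i\}}$ to the same power of $F'_{\{i\}}$. These powers span $\cA$, so $\Theta$ is an algebra automorphism. Every automorphism of $\cA$ has the form $(x,w,\beta)\mapsto(x,w,\gamma\beta)$. The identity $E'_v\Theta=E_v$ now gives $\pi'_v=\pi_v$ and $\gamma=1$. Thus $\Theta=I$.

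Consequently $F'_S=t^{|S|}F_S$ for $S\subseteq X\smallsetminus A$ with $|S|\le2$. The same holds for $H\subseteq A$ with $|H|\le2$, by $L'_H=t^{|H|-r}L_H$, \eqref{eq:scale}, and non-degeneracy.

\smallskip\noindent
\emph{Step 3: Propagation.}
Root $T$ at $v$. We claim that for each internal vertex $u$,
$$(F^u_S)'=t^{|S|}F^u_S\quad\text{whenever $|S|\le2$ and $S$ lies in one branch below $u$.}$$
Step 2 is the case $u=v$. Suppose the claim holds at $u$, and let $u_1$ be an internal child of $u$. Put $\Phi=(Q'_{uu_1})^{-1}Q_{uu_1}$. Then $(F_S^{u_1})'=t^{|S|}\Phi F_S^{u_1}$ for all sets $S$ of at most two leaves below $u_1$.

Take leaves $i,j$ in different branches below $u_1$, and let $f=F^{u_1}_{\{i\}}$ and $g=F^{u_1}_{\{j\}}$. The sets $\{i\}$, $\{j\}$ and $\{i,j\}$ show that $\Phi f$ and $\Phi g$ are admissible, and that $\Phi(fg)=(\Phi f)(\Phi g)$. By Lemma \ref{lem:rigid}, $\Phi=I$. This proves the claim at $u_1$, and shows that $Q'_{uu_1}=Q_{uu_1}$.

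The two conditioned processes thus have the same distribution at $v$ and the same transition matrices. The claim also gives $\xi'_i=t\xi_i$ for every leaf. The lemma follows from \eqref{eq:W0} and \eqref{eq:scale}.
\end{proof}

\section{Non-identifiability for two and three states}\label{app:fail}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
Attach three single pruned taxa to every edge of $T$ other than $e_0$, and four more to every pendant edge. Let $\zeta$ list their positions and branch parameters. Attach one further taxon $g$, with branch parameter $\theta_g$, to $e_0$ to form $\cT$, or to some other edge to form $\cT'$. When $\theta_g=0$ the state of $g$ is independent of all others, and the two models coincide.

For each model we will define a vector $\Psi$, analytic in the parameters, that determines the deficits by the same formulas. The two vectors will agree when $\theta_g=0$. We will show that, for $\theta_g=0$, the map $\zeta\mapsto\Psi$ is a submersion at some point. By the implicit function theorem, every nearby choice of parameters for $\cT$ with $\theta_g>0$ is then matched by one for $\cT'$ with the same $\theta_g$. Lemma \ref{lem:deficit} completes the proof.

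Being a submersion is an open condition, so we may verify it at a limiting $\zeta$ in which some attachment points lie at the ends of edges. Place the four extra taxa on the pendant edge of $i$ at the leaf $i$ itself, with distinct values of $y$. Let $\varepsilon^i_1,\dots,\varepsilon^i_4$ be the elementary symmetric functions of these values. The four taxa contribute a factor $D(\varepsilon_4^i)$ to $N_e$, and a factor
$$\kappa_i=\big(1+r\varepsilon_1^i+r^2\varepsilon_2^i+r^3\varepsilon_3^i+r^4\varepsilon_4^i\big)^{-1}$$
to $\kappa$. We use $(\varepsilon_1^i,\varepsilon_2^i,\kappa_i,\varepsilon_4^i)$ as local coordinates for their branch lengths. Note that $W$ does not depend on the first two. By symmetry, the $d(S)$ with $|S|\le r$ determine all deficits.

\smallskip\noindent
\emph{Case 1: $k=2$.}
Let $\Psi$ consist of $d(\emptyset)$ and the $d(\{i\})$. Each $d(\{i\})=p(\{i\})$ is proportional to $\varepsilon_4^i$, and is independent of $\varepsilon_4^j$ for $j\ne i$ and of every $\varepsilon_1^j$. Also $\partial d(\emptyset)/\partial\varepsilon_1^j=p(\emptyset)>0$. So $\Psi$ is a submersion.

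\smallskip\noindent
\emph{Case 2: $k=3$.}
At an internal vertex $u$, put $\pi_u=\Prob_0(\sigma_u\ne0)$. Let $\chi_u$ be the indicator of $\sigma_u\ne0$, standardized under $\Prob_0$, and let $\eta_u=(1_1-1_2)/\sqrt{\pi_u}$. Then $1,\chi_u,\eta_u$ is an orthonormal basis of the functions of $\sigma_u$. For an internal edge $e=uv$ put $\alpha_e=\Exp_0[\chi_u\chi_v]$ and $\beta_e=\Exp_0[\eta_u\eta_v]$. For the pendant edge $e$ of $i$, write
$$\xi_i^1=u_i+\alpha_e\chi_{v_i}+\beta_e\eta_{v_i},\qquad\xi_i^2=u_i+\alpha_e\chi_{v_i}-\beta_e\eta_{v_i}.$$
By invariance, the transition matrices are diagonal in these bases. Hence
$$d(\{i,j\})=p(\emptyset)\Big(u_iu_j+\prod\alpha_e-\prod\beta_e\Big),$$
with products over the path from $i$ to $j$. The $\pi_u$ do not appear, and this is the freedom we exploit.

Let $\Psi=(\Psi_1,\Psi_2)$, where $\Psi_1$ lists $p(\emptyset)$ and all $u_i,\alpha_e,\beta_e$, and $\Psi_2$ lists $d(\emptyset)$ and the $d(\{i\})$. Varying the $\varepsilon_1^j$ and $\varepsilon_2^j$ fixes $\Psi_1$. The deficit $d(\{i\})$ allows at most one pruned taxon in a non-zero state, namely the state not used by $i$. The deficit $d(\emptyset)$ allows at most two, in different states. Thus
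$$\frac{\partial d(\{i\})}{\partial\varepsilon_1^j}=p(\{i\})\,1(i\ne j),\qquad\frac{\partial d(\{i\})}{\partial\varepsilon_2^j}=0,\qquad\frac{\partial d(\emptyset)}{\partial\varepsilon_2^j}=2p(\emptyset).$$
These directions give full rank for $\Psi_2$. It remains to show that $\Psi_1$ is a submersion somewhere.

On each edge $e\ne e_0$, put two of the three taxa at the ends, and the third at an interior point $s\ne\ell_e/2$. By \eqref{eq:single}, the position and branch length of the third vary $(U_e,V_e)$ with non-zero Jacobian. The other two leave $(U_e,V_e)$ fixed, and rescale $\bar N_e(*,0)$ and $\bar N_e(0,*)$ separately. So $N_e$ varies freely in the four-dimensional manifold of positive invariant matrices with $\det\bar N=\omega(N)>0$. Varying one $\kappa_i$ moves $\kappa$ independently.

Under $\Prob_0$, the joint distribution at the ends of $e_0$ is proportional to $D(y)M(\ell_{e_0})D(\tilde y)$ for some $y,\tilde y>0$. By \eqref{eq:W0}, $W$ is specified by $p(\emptyset)$, $y$, $\tilde y$, the transition matrices on the other internal edges directed away from $e_0$, and the $\xi_i^b$. Any small change in these can be realized smoothly through $\kappa$ and the $N_e$ with $e\ne e_0$. To do so, multiply each $N_e$ entrywise by the ratio of the new transition matrix, or the new $\xi_i^b$, to the old one. Absorb the changes in $D(y)$ and $D(\tilde y)$ into edges adjacent to $e_0$. Then rescale each $N_e$ to restore $\det\bar N=\omega(N)$, and adjust $\kappa$.

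Given $\pi_u$, the invariant transition matrix on an internal edge $e=uv$ is parameterized by $(\pi_v,\alpha_e,\beta_e)$. Thus $y$, $\tilde y$, and all entries of $\Psi_1$ other than $\alpha_{e_0},\beta_{e_0}$ can be varied independently. In particular we may assume $y\ne\tilde y$. If $\tau$ is the ratio of an off-diagonal to a diagonal entry of $M(\ell_{e_0})$, direct calculation gives
$$\beta_{e_0}^2=\frac{(1-\tau)^2}{(1+\tau+\tau/y)(1+\tau+\tau/\tilde y)},\qquad\frac{\alpha_{e_0}^2}{\beta_{e_0}^2}=\frac{(1+2\tau)^2}{(1+2\tau y)(1+2\tau\tilde y)}.$$
The logarithmic derivatives of $1+2\tau y$ and $1+\tau+\tau/y$ have ratio
$$-\frac{2y\,(\tau+(1+\tau)y)}{1+2\tau y},$$
which is strictly decreasing in $y$. So $(y,\tilde y)\mapsto(\alpha_{e_0},\beta_{e_0})$ has non-zero Jacobian when $y\ne\tilde y$, and $\Psi_1$ is a submersion there.
\end{proof}

\end{document}
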